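# Matrix Completion under General Norms: A Counterexample and a Short Proof of the Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunasekar, Banerjee and Ghosh state that two convex estimators complete a non-spiky matrix from about $w^2\log d$ entries under any norm regularizer, where $w$ is the Gaussian width of the error cone. We show that this theorem is false for both estimators, so it cannot be proved in its stated generality. For an explicit norm, the error stays above a constant while the claimed bound tends to zero.

We then prove a corrected theorem by a short argument without chaining. It has two consequences. (a) The original bounds hold in full for every norm of the singular values, including the nuclear and spectral $k$-support norms. (b) For an arbitrary norm they hold with one additional term, and the counterexample attains this term up to a factor of order $\log^2 d$.

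## 1 Introduction

A structured matrix can be recovered from Gaussian measurements once their number exceeds the squared Gaussian width of an associated cone [2]. In matrix completion each measurement reveals a single entry, and one would like to know what this restriction costs. For the nuclear norm and non-spiky targets, a logarithmic factor suffices [8, 12]. The main theorem of Gunasekar, Banerjee and Ghosh [6, Theorems 1a–1b] asserts the same for every norm.

There is an obstruction to this assertion. The matrix that equals the target on the observed entries and vanishes elsewhere fits the data exactly as well as the target does. A norm can prefer this matrix and still have a very narrow error cone. We therefore do not prove the theorem of [6] as stated. We disprove it, and we prove a replacement.

The contributions are the following.

- Theorems 1a–1b bound the error of both estimators, for every norm, in terms of a partial complexity measure. The proof is one application of symmetrization, contraction and bounded differences to a truncated square.
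- Theorem 2 compares the partial complexity with the Gaussian width. Corollary 3 deduces the full statement of [6] for rotation invariant norms, and a corrected statement for all norms.
- Theorem 4 is the counterexample. It also shows that the correction is nearly optimal.

**Notations and Preliminaries**

Matrices lie in $\mathbb R^{d_1\times d_2}$, and after transposing we assume $d_1\le d_2$. Put $d=d_1+d_2$ and $N=d_1d_2\ge2$. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and spectral norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\mathcal R^*$ is the dual of a norm $\mathcal R$.

The matrix $G$ and the vector $g$ have independent standard Gaussian entries, and $\epsilon$ is a vector of independent uniform signs. The *Gaussian width* of a set $S$ is $w_G(S)=\mathbb E\sup_{X\in S}\langle X,G\rangle$. The textbook probability inequalities we use are stated as (F1)–(F5) in the appendix. No result of [6] is used.

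## 2 Structured Matrix Completion

We work in the model of [6].

**Sampling and Noise:** The list $\Omega=(E_1,\dots,E_n)$ is drawn independently and uniformly from the matrices $e_ie_j^\top$. With $P_\Omega(X)=(\langle X,E_k\rangle)_{k\le n}$, the observations are
$$y=P_\Omega(\Theta^*)+\xi\eta,\qquad \xi\ge0 .$$
The $\eta_k$ are independent of each other and of $\Omega$. They have mean zero and variance one, and $(\mathbb E|\eta_k|^p)^{1/p}\le b\sqrt p$ for all $p\ge1$. The adjoint of $P_\Omega$ is $P_\Omega^*(z)=\sum_kz_kE_k$.

**Spikiness:** The target satisfies $\|\Theta^*\|_F=1$ and $\|\Theta^*\|_\infty\le\alpha^*/\sqrt N$.

**Structure:** The regularizer $\mathcal R$ is an arbitrary norm.

### 2.1 Special Cases

**Example 1 (Rotation Invariant Norms).** Call $\mathcal R$ *rotation invariant* if $\mathcal R(\Theta Q)=\mathcal R(\Theta)$ for every $\Theta$ and every orthogonal $Q\in\mathbb R^{d_2\times d_2}$. Every norm that depends only on the singular values has this property. In particular the nuclear and spectral $k$-support norms do, and these are the two applications worked out in [6]. Another example is the sum of the Euclidean norms of the rows.

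**Example 2 (Constant plus Sparse).** Let $A$ be a set of $M\ge1$ positions, and let $U$ equal $1/\sqrt M$ on $A$ and zero elsewhere. For $h>0$, define
$$\mathcal R(\Theta)=|\langle\Theta,U\rangle|+\frac1h\big\|\Theta-\langle\Theta,U\rangle U\big\|_1. \tag{1}$$
This is a norm. It is even decomposable with respect to $\operatorname{span}(U)$ and its orthogonal complement.

### 2.2 Structured Matrix Estimators

Both estimators minimize $\mathcal R(\Theta)$ subject to $\|\Theta\|_\infty\le\alpha^*/\sqrt N$ and one further constraint.

**Constrained Norm Minimizer** $\widehat\Theta_{\rm cn}$:
$$\|P_\Omega(\Theta)-y\|_2\le\lambda_{\rm cn},\qquad\text{where }\lambda_{\rm cn}=2\xi\sqrt n. \tag{2}$$

**Matrix Dantzig Selector** $\widehat\Theta_{\rm ds}$:
$$\frac{\sqrt N}{n}\mathcal R^*\big(P_\Omega^*(P_\Omega(\Theta)-y)\big)\le\lambda_{\rm ds},\qquad\text{where }\lambda_{\rm ds}\ge2\xi\frac{\sqrt N}{n}\mathcal R^*(P_\Omega^*\eta). \tag{3}$$

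We write $\widehat\Delta=\widehat\Theta-\Theta^*$. All our statements apply to every minimizer.

## 3 Main Results

Define the error cone, its unit vectors, its width and its compatibility constant by
$$\mathcal T=\operatorname{cone}\{\Delta:\mathcal R(\Theta^*+\Delta)\le\mathcal R(\Theta^*)\},\qquad \mathcal E=\{X\in\mathcal T:\|X\|_F=1\},$$
$$w=w_G(\mathcal E),\qquad \Psi=\sup_{X\in\mathcal E}\mathcal R(X).$$

**The statement of [6].** Let $c_0$ be a large enough constant, suppose that $n>c_0^2w^2\log d$, and put
$$\delta_0=\sqrt{c_0^2w^2\log d/n}.$$
Theorems 1a–1b of [6] assert that, for every norm and for some $\kappa$ slightly below one,
$$\frac{\|\widehat\Delta_{\rm cn}\|_F^2}{N}\le4\max\Big\{\frac{\xi^2}{\kappa},\frac{\alpha^{*2}\delta_0}{N}\Big\},\qquad
\frac{\|\widehat\Delta_{\rm ds}\|_F^2}{N}\le16\max\Big\{\frac{\lambda_{\rm ds}^2\Psi^2}{\kappa^2},\frac{\alpha^{*2}\delta_0}{N}\Big\}. \tag{4}$$
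The asserted failure probabilities are $e^{-c_1w^2}+2e^{-c_2w^2\log d}$ and $e^{-c_1w^2}$, respectively. The constants $c_0,c_1,c_2$ do not depend on the dimensions or the norm.

Our theorem uses the *partial complexity*
$$\rho=\sqrt{N/n}\;\mathbb E\sup_{X\in\mathcal E}\langle X,P_\Omega^*\epsilon\rangle ,$$
where the expectation is over $\Omega$ and $\epsilon$. Below, $C$ and $c$ are positive constants that depend only on $b$.

**Theorem 1a (Constrained Norm Minimizer).** *Let $\mathcal R$ be any norm, and let $\delta>0$ satisfy $n\delta\ge C\rho^2$. With probability at least $1-e^{-cn\delta^2}-2e^{-cn}$,*
$$\frac{\|\widehat\Delta_{\rm cn}\|_F^2}{N}\le4\max\Big\{\xi^2,\frac{\alpha^{*2}\delta}{N}\Big\}.$$

**Theorem 1b (Matrix Dantzig Selector).** *Under the same hypotheses, with probability at least $1-e^{-cn\delta^2}$,*
$$\frac{\|\widehat\Delta_{\rm ds}\|_F^2}{N}\le4\max\Big\{\lambda_{\rm ds}^2\Psi^2,\frac{\alpha^{*2}\delta}{N}\Big\}.$$

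### 3.1 Partial Complexity and Gaussian Width

**Theorem 2 (Partial Complexity).**

*(a) For every norm, $\rho^2\le\pi w^2\big(1+\frac{N\log d}{n}\big)$.*

*(b) If $\mathcal R$ is rotation invariant and $n\ge w^2\log d$, then $\rho\le36\,w\sqrt{\log d}$.*

**Corollary 3.** *Let $c_0$ be large enough in terms of $b$, and let $n>c_0^2w^2\log d$.*

*(a) For every norm, (4) holds with $\kappa=1$ and the asserted probabilities once $\delta_0$ is replaced by*
$$\max\Big\{\delta_0,\ \frac{c_0\,w^2N\log d}{n^2}\Big\}. \tag{5}$$

*(b) If $\mathcal R$ is rotation invariant, or if $n^3\ge w^2N^2\log d$, then (4) holds unchanged, with $\kappa=1$ and the asserted probabilities.*

### 3.2 A Counterexample

**Theorem 4.** *In Example 2 let $\Theta^*=U$, and let $\alpha=\sqrt{N/M}$ be its spikiness. Suppose that $\alpha\sqrt N\le n\le N/8$, and take $h=16n/(\alpha\sqrt N)$.*

*(a) We have $\Psi\le2$ and $\mathbb E\max_{(i,j)\in A}G_{ij}\le w\le3h\sqrt{\log d}$.*

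*(b) The following holds with probability at least $1/2$ over $\Omega$, and for every $\Omega$ if $M=N$. For either estimator, whenever $\Theta^*$ is feasible, $\|\widehat\Delta\|_F\ge1/2$.*

*(c) Both assertions in (4) are false, for every choice of the constants $c_0,c_1,c_2>0$.*

**Remarks:**

1. The simplest instance has $d_1=d_2=n$, a constant target and no noise. Then $w^2=O(\log n)$, and (4) predicts $\|\widehat\Delta\|_F^2=O(\log n/\sqrt n)$. In fact $\|\widehat\Delta\|_F^2\ge1/4$ for every sample. The failure persists throughout the range $\sqrt N\le n=o(N/\log^2d)$.

2. With $\xi=\lambda_{\rm ds}=0$ and $\alpha^*=\alpha$, parts (a) and (b) give
$$\|\widehat\Delta\|_F^2\ge\frac14\ge\frac{\alpha^{*2}\,w^2N}{96^2\,n^2\log d}$$
with probability at least $1/2$. So the new term in (5) cannot be reduced by more than a factor of order $\log^2d$.

3. For rotation invariant norms and $w^2\log d\le n\le N$, one may also take $\delta=36^2Cw^2\log d/n$ in Theorem 1. This removes the square root in $\delta_0$. Lemma 6 below gives $w^2\ge d/121$, so $n\delta^2$ is still at least a constant multiple of $\log^2d$.

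## 4 Discussions and Related Work

**Sample Complexity:** Fix the spikiness and a target accuracy, and suppose the noise is small. For rotation invariant norms, order $w^2\log d$ entries suffice. For arbitrary norms our bound has order $w^2\log d+w\sqrt{N\log d}$. By Theorem 4, these estimators need the second term up to a logarithmic factor.

**The Gap in the Earlier Argument:** The proof in [6] rests on its Theorem 2. For subsets $S$ of the Frobenius unit ball with non-empty interior, that theorem asserts
$$\mathbb E\sup_{X\in S}\langle X,P_\Omega^*g\rangle\le K_1\sqrt{n/N}\,w_G(S)+K_2\sup_{X,Y\in S}\|X-Y\|_\infty .$$
Its derivation [6, Appendix B.2] applies a chaining theorem for translation invariant distances on a compact *group* to the set $S$, which is not a group.

The inequality itself fails. Take $d_1=d_2=n$ and $S=\{X:\|X\|_1\le1,\ \|X\|_\infty\le1/n\}$. The right side is $O(\sqrt{\log n/n})$. The left side equals $\mathbb E\|P_\Omega^*g\|_1/n$. This is at least $1/\sqrt{2\pi}$, because on average at least $n/2$ distinct entries are sampled.

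**Related Work:** Our proof of Theorem 1 keeps several ideas from [6] and its predecessors [7, 8, 12]. These are the division into spiky and non-spiky errors, the use of symmetrization and contraction, and the duality step for the Dantzig selector. Bounding the partial complexity through the spectral norm is also standard [8, 12].

Truncation is a familiar device for lower bounds on empirical processes, as in the small-ball method [11], where $\rho$ appears as the mean empirical width [13]. We put the noise inside the truncated square, which gives the constant $4$ in Theorem 1a without a separate estimate of the cross term. The theorem for decomposable norms in [7] keeps a complexity measure that depends on the sampling, so Theorem 4 does not conflict with it.

It is classical that Gaussian complexity alone need not control an empirical process [5]. For heavy-tailed designs, Bartl and Mendelson [1] separate Rademacher from Gaussian complexities, and Fu et al. [4] study the limits of Gaussian width for restricted eigenvalues, including on descent cones. Chen and Banerjee [3] bound $w$ and $\Psi$ from above for unitarily invariant norms, whereas our Lemma 6 bounds $w$ from below. We are not aware of an earlier counterexample to (4), or of an earlier statement of Lemma 6.

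## 5 Proofs

### 5.1 Proof of Theorem 1

Let $S=\{X\in\mathcal E:N\|X\|_\infty^2\le1/\delta\}$ be the set of non-spiky error directions.

#### 5.1.1 Restricted Strong Convexity

**Lemma 5.** *Fix $a\in\{0,\frac12\}$ and let $n\delta\ge C\rho^2$. With probability at least $1-e^{-cn\delta^2}$,*
$$\frac1n\big\|\sqrt N P_\Omega(X)-a\eta\big\|_2^2>\frac34+a^2\qquad\text{for all }X\in S.$$

*Proof.* We may assume that $S$ is non-empty, which forces $\delta\le1$. Put $B=1+b^4$ and $Z_k(X)=\sqrt N\langle X,E_k\rangle-a\eta_k$. For $X\in S$, the variable $N\langle X,E_k\rangle^2$ has mean one and is at most $1/\delta$. Also $\mathbb E(a\eta_k)^4\le b^4$. Hence
$$\mathbb EZ_k(X)^2=1+a^2,\qquad \mathbb EZ_k(X)^4\le8(1/\delta+b^4)\le8B/\delta .$$
Let $L^2=32B/\delta$ and $\phi(u)=\min\{u^2,L^2\}$. Since $\phi(u)\ge u^2-u^4/(4L^2)$,
$$\mathbb E\phi(Z_k(X))\ge1+a^2-\tfrac1{16}.$$

Consider
$$F=\sup_{X\in S}\frac1n\sum_{k=1}^n\big(\mathbb E\phi(Z_k(X))-\phi(Z_k(X))\big).$$
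The maps $u\mapsto\phi(u-a\eta_k)$ are $2L$-Lipschitz. Apply symmetrization (F1), and then contraction (F2) conditionally on $\Omega$ and $\eta$. With $C=2^{17}B$, this gives
$$\mathbb EF\le\frac{4L\rho}{\sqrt n}\le\frac1{16}.$$

Changing one pair $(E_k,\eta_k)$ changes $F$ by at most $L^2/n$. By (F3), $F\le1/8$ except with probability $\exp(-n\delta^2/(2^{17}B^2))$. When $F\le1/8$, every $X\in S$ satisfies
$$\frac1n\sum_kZ_k(X)^2\ge\frac1n\sum_k\phi(Z_k(X))\ge1+a^2-\frac3{16}.\qquad\Box$$

Now consider either estimator, and suppose that $\Theta^*$ is feasible. Then $\widehat\Delta\in\mathcal T$ and $\sqrt N\|\widehat\Delta\|_\infty\le2\alpha^*$. If $\|\widehat\Delta\|_F^2\le4\alpha^{*2}\delta$, the desired bound holds. Otherwise $X=\widehat\Delta/\|\widehat\Delta\|_F$ belongs to $S$. In that case put
$$r=\|\widehat\Delta\|_F/\sqrt N>0,\qquad x=\sqrt NP_\Omega(X),$$
so that $P_\Omega(\widehat\Delta)=rx$. It remains to bound $r$.

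#### 5.1.2 Constrained Norm Minimizer

By (F4), $\|\eta\|_2\le2\sqrt n$ except with probability $2e^{-cn}$, and then $\Theta^*$ is feasible. Constraint (2) says that $\|rx-\xi\eta\|_2\le2\xi\sqrt n$. If $r\ge2\xi$, then
$$r\,\|x-\eta/2\|_2\le\|rx-\xi\eta\|_2+(r/2-\xi)\|\eta\|_2\le r\sqrt n .$$
This is impossible on the event of Lemma 5 with $a=1/2$. Hence $r<2\xi$, which proves Theorem 1a. $\Box$

#### 5.1.3 Matrix Dantzig Selector

The choice of $\lambda_{\rm ds}$ makes $\Theta^*$ feasible. The triangle inequality in (3) gives $\frac{\sqrt N}{n}\mathcal R^*(P_\Omega^*P_\Omega\widehat\Delta)\le\frac32\lambda_{\rm ds}$. On the event of Lemma 5 with $a=0$,
$$\frac34r^2\le\frac1n\langle\widehat\Delta,P_\Omega^*P_\Omega\widehat\Delta\rangle\le\frac{3\lambda_{\rm ds}}{2\sqrt N}\mathcal R(\widehat\Delta)\le\frac32\lambda_{\rm ds}\Psi r .$$
Hence $r\le2\lambda_{\rm ds}\Psi$, which proves Theorem 1b. $\Box$

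### 5.2 Proof of Theorem 2

Put $\gamma=\mathbb E|g_1|=\sqrt{2/\pi}$.

#### 5.2.1 Arbitrary Norms

Let $m_{ij}$ be the number of times position $(i,j)$ is sampled, and let $m=\max_{ij}m_{ij}$. Given $\Omega$, the entries of $P_\Omega^*g$ are independent centered Gaussians with variances $m_{ij}$. Adding independent centered Gaussians with variances $m-m_{ij}$ produces a copy of $\sqrt m\,G$.

Apply Jensen's inequality first to the magnitudes in $g_k=\epsilon_k|g_k|$, and then to the added Gaussians. This gives
$$\gamma\,\mathbb E\sup_{X\in\mathcal E}\langle X,P_\Omega^*\epsilon\rangle\le\mathbb E\sup_{X\in\mathcal E}\langle X,P_\Omega^*g\rangle\le w\,\mathbb E\sqrt m .$$
Since $\mathbb Ee^{m_{ij}}=(1+(e-1)/N)^n\le e^{2n/N}$, we have
$$\mathbb Em\le\log\sum_{ij}\mathbb Ee^{m_{ij}}\le2\log d+2n/N.$$
Therefore $\rho^2\le\frac{\pi N}{2n}w^2\,\mathbb Em\le\pi w^2(1+N\log d/n)$, which is part (a). $\Box$

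#### 5.2.2 Rotation Invariant Norms

**Lemma 6.** *If $\mathcal R$ is rotation invariant, then $\|X\|_*\le11w/\sqrt d$ for every $X\in\mathcal E$. In particular, $d\le121w^2$.*

*Proof.* Let $s\ge1$ be the rank of $\Theta^*$, and let $\Pi$ be the orthogonal projection onto $H=\ker\Theta^*\subset\mathbb R^{d_2}$. Let $\sigma_1\ge\dots\ge\sigma_{d_2}$ be the singular values of $X$, padded with zeros. We use twice that a standard Gaussian vector in dimension $\ell$ has expected length at least $\gamma\sqrt\ell$, which follows from $\|g\|_2\ge\|g\|_1/\sqrt\ell$.

*Rotations that move $\Theta^*$.* For skew-symmetric $K$ and $t>0$, invariance gives $\Theta^*(e^{tK}-I)/t\in\mathcal T$. So the closure of $\mathcal T$ contains the subspace $\{\Theta^*K:K^\top=-K\}$. We have $\Theta^*K=0$ exactly when $K=\Pi K\Pi$. The subspace therefore has dimension
$$\binom{d_2}2-\binom{d_2-s}2=\sum_{j\le s}(d_2-j).$$
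Its unit sphere lies in the closure of $\mathcal E$. By Cauchy–Schwarz and $\sum_j\sigma_j^2=1$,
$$w\ge\gamma\Big(\sum_{j\le s}(d_2-j)\Big)^{1/2}\ge\gamma\sum_{j\le s}\sigma_j\sqrt{d_2-j}. \tag{6}$$

*Rotations that fix $\Theta^*$.* Take a singular value decomposition $X\Pi=\sum_i\tau_iu_iv_i^\top$, with $v_i\in H$ and $\tau_1\ge\tau_2\ge\cdots$. As $X-X\Pi$ has rank at most $s$, Weyl's inequality gives $\tau_i\ge\sigma_{s+i}$.

The vectors $z_i=\Pi G^\top u_i$ are independent standard Gaussians in $H$. Let $v_i'$ be their Gram–Schmidt orthonormalization. Then $\langle z_i,v_i'\rangle$ is distributed as the length of a standard Gaussian vector in dimension $d_2-s-i+1$.

Choose an orthogonal $Q$ that is the identity on $H^\perp$ and satisfies $Q^\top v_i=v_i'$. Since $\Theta^*Q=\Theta^*$, invariance gives $XQ\in\mathcal E$. Moreover,
$$\langle XQ,G\rangle=\langle X-X\Pi,G\rangle+\sum_i\tau_i\langle z_i,v_i'\rangle.$$
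Taking expectations,
$$w\ge\gamma\sum_{j>s}\sigma_j\sqrt{d_2-j}. \tag{7}$$

*Conclusion.* The sequences $\sigma_j$ and $\sqrt{d_2-j}$ are both non-increasing. The second has average at least $\frac12\sqrt{d_2-1}\ge\frac14\sqrt d$, because $\sqrt{d_2-j}\ge(d_2-j)/\sqrt{d_2-1}$. Adding (6) and (7) and using Chebyshev's sum inequality gives $2w\ge\frac\gamma4\sqrt d\,\|X\|_*$. Finally, $8/\gamma<11$ and $\|X\|_*\ge1$. $\Box$

The matrix $W=P_\Omega^*\epsilon=\sum_k\epsilon_kE_k$ satisfies $\mathbb EWW^\top=(n/d_1)I$ and $\mathbb EW^\top W=(n/d_2)I$. Both have norm at most $nd/N$, so (F5) gives
$$\mathbb E\|W\|_{\rm op}\le\sqrt{2nd\log d/N}+\tfrac13\log d.$$
By Lemma 6 and $\langle X,W\rangle\le\|X\|_*\|W\|_{\rm op}$,
$$\rho\le11w\sqrt{\log d}\,\Big(\sqrt2+\frac13\sqrt{\frac{N\log d}{nd}}\Big).$$
Since $N/d\le d/4\le121w^2/4$ and $n\ge w^2\log d$, the bracket is at most $\sqrt2+11/6<36/11$. This is part (b). $\Box$

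### 5.3 Proof of Corollary 3

Take $c_0\ge\max\{1,\,2\pi C,\,36\sqrt C\}$. Since $\delta_0<1$,
$$n\delta_0\ge n\delta_0^2=c_0^2w^2\log d .$$
Let $\delta$ be the quantity in (5). By Theorem 2(a),
$$n\delta\ge\frac{c_0}2w^2\Big(1+\frac{N\log d}{n}\Big)\ge C\rho^2.$$
If $n^3\ge w^2N^2\log d$, this $\delta$ equals $\delta_0$. If $\mathcal R$ is rotation invariant, Theorem 2(b) gives $n\delta_0\ge C\rho^2$, and we take $\delta=\delta_0$ instead.

In each case Theorem 1 applies. Since $n\delta^2>w^2$ and $n>w^2\log d$, it gives the asserted probabilities with $c_1=c_2=c$. $\Box$

### 5.4 Proof of Theorem 4

**(a) The cone is narrow.** We have $\mathcal R(U)=1$. Write $\Delta=V-tU$ with $V\perp U$. Then $\mathcal R(U+\Delta)=|1-t|+\|V\|_1/h$, and so
$$\mathcal T=\{V-tU:\ V\perp U,\ \|V\|_1\le ht\}.$$
On $\mathcal E$ we have $0\le t\le1$. Hence $\Psi\le2$ and
$$w\le\mathbb E|\langle U,G\rangle|+h\,\mathbb E\|G\|_\infty\le1+h\sqrt{2\log(2N)}\le3h\sqrt{\log d},$$
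where we used $h\ge16$ and $2N\le d^2$.

For the lower bound, let $V$ equal $+1$ at the position of the largest entry of $G$ in $A$, $-1$ at the position of the smallest, and zero elsewhere. This is possible because the hypotheses force $M\ge64$. Then $(V-U)/\sqrt3\in\mathcal E$, so $w\ge\frac2{\sqrt3}\mathbb E\max_AG_{ij}$.

**(b) The estimators fail.** Let $q$ be the fraction of the positions in $A$ that are observed. Then $\mathbb Eq\le n/N$, so $q\le2n/N$ with probability at least $1/2$. If $M=N$, this inequality always holds. Assume that it holds.

Let $\Theta_0$ be $U$ with its unobserved entries set to zero. Then $P_\Omega(\Theta_0)=P_\Omega(U)$ and $\|\Theta_0\|_\infty\le\|U\|_\infty$. So $\Theta_0$ is feasible whenever $U$ is. Also $\langle\Theta_0,U\rangle=q$ and $\|\Theta_0-qU\|_1\le2q\sqrt M$. Since $h=16n\sqrt M/N$, every minimizer satisfies
$$\langle\widehat\Theta,U\rangle\le\mathcal R(\widehat\Theta)\le\mathcal R(\Theta_0)\le q+\frac{2q\sqrt M}{h}\le\frac14+\frac14 .$$
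Therefore $\|\widehat\Delta\|_F\ge\langle U-\widehat\Theta,U\rangle\ge1/2$.

**(c) The contradiction.** Fix $c_0,c_1,c_2$. Take $M=N$ and $\alpha^*=2$, and let $d_1=d_2\to\infty$ with $\sqrt N\le n=o(N/\log^2d)$. By (a),
$$w\to\infty,\qquad \delta_0\le48c_0\sqrt{n/N}\,\log d\to0 .$$
So the hypothesis $n>c_0^2w^2\log d$ eventually holds, and the asserted failure probabilities tend to zero.

With $\xi=\lambda_{\rm ds}=0$, either bound in (4) gives $\|\widehat\Delta\|_F^2\le64\delta_0\to0$. By (b), however, $\|\widehat\Delta\|_F^2\ge1/4$ for every sample.

The contradiction does not depend on these parameters being zero. Let the $\eta_k$ be uniform signs, and put
$$\lambda_{\rm ds}=2\xi\frac{\sqrt N}{n}\max_{\Omega,\eta}\mathcal R^*(P_\Omega^*\eta).$$
Then $\Theta^*$ is always feasible for both estimators. For small enough $\xi>0$, the second term of each maximum in (4) is the larger one, and the same contradiction follows. $\Box$

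## Appendix: Preliminaries

Let $Y_1,\dots,Y_n$ be independent random elements, independent of $\epsilon$.

**(F1) Symmetrization** [9]. For a separable, uniformly bounded class of functions $f$,
$$\mathbb E\sup_f\sum_k\big(\mathbb Ef(Y_k)-f(Y_k)\big)\le2\,\mathbb E\sup_f\sum_k\epsilon_kf(Y_k).$$

**(F2) Contraction** [9; in this form, 10, Theorem 7]. If $T\subset\mathbb R^n$ is bounded and each $\phi_k:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, then
$$\mathbb E\sup_{t\in T}\sum_k\epsilon_k\phi_k(t_k)\le\ell\,\mathbb E\sup_{t\in T}\sum_k\epsilon_kt_k .$$

**(F3) Bounded differences** [16]. If changing one argument changes $F=F(Y_1,\dots,Y_n)$ by at most $D$, then for $u>0$,
$$\mathbb P(F>\mathbb EF+u)\le\exp\big(-2u^2/(nD^2)\big).$$

**(F4) Bernstein's inequality** [15, Proposition 5.16, applied to $\eta_k^2-1$]. For the noise of Section 2, $\mathbb P(\|\eta\|_2^2>4n)\le2e^{-cn}$, where $c>0$ depends only on $b$.

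**(F5) Matrix Bernstein inequality** [14, Theorem 6.1.1]. Let $W$ be a sum of independent centered $d_1\times d_2$ matrices, each of spectral norm at most one. With $v=\max\{\|\mathbb EWW^\top\|_{\rm op},\|\mathbb EW^\top W\|_{\rm op}\}$,
$$\mathbb E\|W\|_{\rm op}\le\sqrt{2v\log d}+\tfrac13\log d .$$
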